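# A Tracking Dimension for Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricting the portfolio weights is the standard remedy for estimation error in minimum variance investment. We determine, up to constant factors, what any given restriction can achieve when the covariance matrix is arbitrary and unknown. To every set of fully invested portfolios we attach its tracking dimension $\tau$, the largest number of uncorrelated factors that its members can track. Suppose that returns are independent and identically distributed, have bounded kurtosis, and satisfy an anti-concentration condition. Once the sample size $n$ exceeds a constant multiple of $\tau$, the minimax relative excess variance over the best member of the set is of order $\tau/n$. The rule may average members, and the constants depend neither on the set nor on the number of stocks. In the same range of sample sizes, the tracking dimension also determines which oracle inequalities are attainable, and an information criterion attains them. For rules that treat stocks symmetrically, the worst-case cost of matching a portfolio is governed by the number of its weights that differ from a common value.

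KEY WORDS: Estimation Error; Information Criterion; Minimax Risk; Minimal Variance Portfolio; Portfolio Constraints; Tracking Dimension

## 1. INTRODUCTION

In the theory of Markowitz (1952), enlarging the set of available portfolios can only lower the attainable risk. This fails once the covariance matrix has to be estimated, and so investors restrict their choices. They forbid short sales (Jagannathan and Ma, 2003), bound a norm of the weights (DeMiguel et al., 2009a; Fan et al., 2012), or simply hold equal weights (DeMiguel et al., 2009b).

Lan, Wang and Tsai (2012) proposed restricting the number of stocks. They characterized the relevant stocks by a linkage condition and derived a Bayesian information criterion (BIC) whose degrees of freedom equal the portfolio size. They proved it consistent for a fixed number of normally distributed stocks, and they named model averaging and high-dimensional portfolios as open directions. Their proposal rests on the premise that size is the right measure of a portfolio's estimation error. This raises two questions. What are the degrees of freedom of an arbitrary restriction? Is size one measure among many, or is it forced?

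Minimum variance investment is a form of linear regression (Kempf and Memmel, 2006), where sharp results with an unknown covariance matrix are available for particular restrictions. See Mourtada (2022) for linear subspaces and Verzelen (2012) for sparse vectors. For general sets, metric entropy determines minimax rates when the metric is given (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999; Neykov, 2023). Here, however, the metric is the unknown covariance matrix itself. The general upper bounds of Liang et al. (2015) and Mendelson (2019) involve complexities that depend on the unknown distribution. Bounds free of the distribution can be obtained from dimensions of the Vapnik–Chervonenkis (VC) type (Rakhlin et al., 2017; Depersin, 2020), but they need not be tight for a given set. To our knowledge, no quantity was known to give matching upper and lower bounds for every restriction.

We show that one integer, the tracking dimension, does so. It plays the role for minimum variance investment that the VC dimension plays for classification, and it can be exponentially smaller than the VC dimension. The lower bound holds already for normal returns whose optimal portfolio obeys the restriction. The upper bound allows heavy tails and a wrong restriction. We then describe all attainable oracle inequalities up to constants, and deduce that portfolio size is forced on any rule that treats the stocks symmetrically.

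Section 2 introduces the dimension and states the four theorems. Section 3 evaluates it for several restrictions, and Section 4 discusses what remains open. The theorems are proved in the Appendix.

## 2. TRACKING DIMENSION AND PORTFOLIO RISK

### 2.1. Restrictions and Tracking

Let $X_1,\ldots,X_n\in\mathbb R^d$ be independent and identically distributed return vectors with mean zero and a positive definite covariance matrix $\Sigma$. No relation between $d$ and $n$ is assumed. Write $\|u\|^2=u^\top\Sigma u$, and let $|u|$ denote the Euclidean norm. A portfolio is a vector $\omega$ with $\omega^\top\mathbf 1=1$. Its risk is $R(\omega)=\|\omega\|^2$, and $\omega_0$ is the portfolio of minimal risk. A *rule* $\hat\omega$ is a possibly randomized map from the data to portfolios, so that $R(\hat\omega)$ is its out-of-sample variance.

For the upper bounds we fix $K\ge3$ and assume that, for every $u\ne0$ and $\delta>0$,

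$$\text{(C1)}\quad E(u^\top X_t)^4\le K\|u\|^4,\qquad\qquad\text{(C2)}\quad P\big(|u^\top X_t|\le\delta\|u\|\big)\le K\delta .$$

Neither condition restricts $\Sigma$. Both hold for normal returns, and for multivariate $t$ returns with more than four degrees of freedom when $K$ is suitably chosen. Throughout, $c$ and $C$ are positive absolute constants, and $C_K$ depends on $K$ only. Their values may change from line to line.

A restriction is an arbitrary set $\mathcal W$ of portfolios.

**Definition.** The set $\mathcal W$ *tracks $m$ factors* if there is a matrix $A\in\mathbb R^{m\times d}$ such that, for every $\theta\in\mathbb R^m$ with $|\theta|\le1$, some $\omega\in\mathcal W$ satisfies $|A\omega-\theta|\le1/2$. The *tracking dimension* $\tau(\mathcal W)$ is the largest such $m$, or zero if there is none.

To interpret this, let the stock returns be $A^\top F$, where $F$ consists of $m$ uncorrelated factors with unit variance. Then $|A\omega-\theta|$ is the tracking error of $\omega$ against the return $\theta^\top F$. The definition asks that every factor return with volatility at most one be tracked with error at most one half.

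Because $\omega^\top\mathbf 1=1$, every affine map of portfolios is linear, so affine maps may be used in the definition. Clearly $\tau$ is monotone in $\mathcal W$, and $\tau(\mathcal W)\ge1$ exactly when $\mathcal W$ has at least two members. A proper affine subspace of $\mathbb R^m$ is at distance at least one from some unit vector, so $\tau(\mathcal W)$ is at most the affine dimension of $\mathcal W$. The set of all portfolios of the stocks in $\mathcal S$ has $\tau=|\mathcal S|-1$.

The definition involves one matrix and one scale. Our first theorem, proved in Appendix A, shows that it controls $\mathcal W$ for all matrices and at all scales.

**Theorem 1.** *Let $\mathcal W$ be nonempty and $\tau=\tau(\mathcal W)$. Let $T$ be a nonempty subset of an affine image of $\mathcal W$, contained in a Euclidean ball of radius $r$.*

*(i) For a standard normal vector $\xi$, we have $E\sup_{v\in T}\xi^\top v\le Cr\sqrt\tau$.*

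*(ii) For $0<\epsilon\le1$, a subset of $T$ with pairwise distances exceeding $\epsilon r$ has at most $(4/\epsilon)^{C\tau}$ points.*

*(iii) Conversely, some linear image of $\mathcal W$ contains at least $(4/3)^\tau$ points of norm at most $3/2$ with pairwise distances exceeding $1/4$.*

Applying (iii) to a union, and (ii) to each of its pieces, gives the useful inequality

$$\tau\Big(\bigcup_{i=1}^M\mathcal W_i\Big)\le C\Big\{\max_i\tau(\mathcal W_i)+\log M\Big\}.\tag{2.1}$$

### 2.2. The Minimax Risk of a Restriction

We now determine how closely a rule can approach the best member of $\mathcal W$. The proof is in Appendix B.

**Theorem 2.** *Let $\mathcal W$ be any set of at least two portfolios, and let $\tau=\tau(\mathcal W)$.*

*(i) For every $n\ge1$ and every rule, there is a normal distribution with $\omega_0\in\mathcal W$ under which*

$$ER(\hat\omega)\ge(1+c\tau/n)\,R(\omega_0).$$

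*(ii) If $n\ge C_K\tau$, there is a rule with values in the convex hull of $\mathcal W$ such that, for every distribution satisfying (C1) and (C2),*

$$ER(\hat\omega)\le(1+C_K\tau/n)\inf_{\omega\in\mathcal W}R(\omega).$$

Thus a relative excess variance of $\epsilon\le1$ can be guaranteed with a sample size of order $\tau/\epsilon$, and with no smaller order. However irregular the restriction may be, it is as hard to use as an unrestricted market of $\tau+1$ stocks, up to constants. Heavy tails and misspecification affect only those constants.

**Remark 1.** Given a response $y$ and covariates $x\in\mathbb R^p$, regard $y,\ y-x_1,\ldots,y-x_p$ as stocks. The portfolio $(1-\beta^\top\mathbf 1,\beta)$ then has return $y-\beta^\top x$. Hence Theorem 2, and Theorem 3 below, also characterize linear prediction over an arbitrary set of coefficient vectors, with (C1) and (C2) imposed on $(y,x)$.

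### 2.3. An Information Criterion

An information criterion does not commit to one restriction. It assigns degrees of freedom to each candidate and aims to compete with all of them at once. To see which assignments are possible, define the *price* of a portfolio $\omega$ under a given rule by

$$\pi(\omega)=n\,\sup\Big\{\frac{ER(\hat\omega)}{R(\omega)}-1\Big\},$$

where the supremum is over all normal distributions with $\omega_0=\omega$. We call a function $\mathrm{df}$ from portfolios to $[1,\infty]$ *valid* if

$$\tau\big(\{\omega:\mathrm{df}(\omega)\le z\}\big)\le z\qquad\text{for all }z\ge1.\tag{2.2}$$

A valid function yields the following procedure. Its constants $a,\gamma,\lambda,\Lambda$ depend at most on $K$. They are specified in Appendix C, where we also reduce to countably many candidates. Put $\mathcal W_m=\{\omega:\mathrm{df}(\omega)\le am\}$.

*Initial portfolio.* Using the first $\lfloor n/2\rfloor$ observations, choose $g\in\mathcal W_{\lfloor n/2\rfloor}$ whose mean squared return is at most twice the infimum over that set.

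*Update with batch size $m$.* Take $2m$ unused observations. Let $s^2$ be the average of $(g^\top X_t)^2$ over the first $m$ of them. On the other $m$, put $Y_t=g^\top X_t$ and $U_t=(\omega-g)^\top X_t$, and compute

$$\mathrm{IC}(\omega)=\frac1m\sum_t\Big\{2Y_tU_t+\gamma\Big(1+\frac{Y_t^2}{s^2}\Big)U_t^2\Big\}+\Lambda s^2\,\frac{\mathrm{df}(\omega)}{m}.\tag{2.3}$$

Choose $\tilde\omega\in\mathcal W_m$ whose criterion value is within $s^2/m$ of the infimum. If $\mathrm{IC}(\tilde\omega)<0$, replace $g$ by $(1-\lambda)g+\lambda\tilde\omega$. Otherwise, or if $\mathcal W_m$ is empty, keep $g$.

*Schedule.* Perform the updates with batch sizes $m_J,\ldots,m_1,m_0$, in this order, where $m_j=\lfloor\lambda n(1-\lambda/2)^j/8\rfloor$ and $J$ is the largest index with $m_J\ge16$. At most $n$ observations are used in total. The output $\hat\omega$ is the final $g$.

The term $Y_tU_t$ has mean zero exactly when the regression coefficient of $\omega^\top X_t$ on $g^\top X_t$ equals one. This is the linkage condition of Lan et al. (2012), with the fund $g$ in place of the relevant stocks. Each update therefore moves toward a candidate that visibly violates that condition. The next theorem is proved in Appendix C.

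**Theorem 3.** *(i) For every $n$ and every rule, the function $\max\{1,C\pi(\omega)\}$ is valid.*

*(ii) For every valid function $\mathrm{df}$ and every distribution satisfying (C1) and (C2), the above procedure satisfies*

$$ER(\hat\omega)\le\Big\{1+C_K\frac{\mathrm{df}(\omega)}n\Big\}R(\omega)\qquad\text{for all }\omega\text{ with }\mathrm{df}(\omega)\le n/C_K.\tag{2.4}$$

Condition (2.2) is thus necessary and sufficient, up to constants, in the range covered by (2.4). The two parts can also be chained. Take any rule at all and use its prices as degrees of freedom. The resulting criterion has relative excess variance at most $C_K\{1+\pi(\omega)\}/n$ whenever $1+\pi(\omega)\le n/C_K$. This holds even if returns are not normal and $\omega$ is not optimal.

**Remark 2.** Several ingredients have precedents. Penalties for countable collections of models are treated by Barron et al. (1999). Averaging greedily selected candidates appears in Audibert (2008) and Dai et al. (2012). The term $Y_t^2U_t^2/s^2$ is a variance penalty in the spirit of Maurer and Pontil (2009), and conditions like (C2) are used by Mourtada (2022). What makes the ingredients work together here is that, given the data, every random vector in the proof is an affine function of $\omega$. Theorem 1 then applies to the sample as well as to the population.

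### 2.4. The Role of Portfolio Size

Call a rule *symmetric* if relabeling the stocks relabels its output in distribution. The usual sample-based rules are symmetric, including those with short sale or norm constraints. Let $k(\omega)$ be the number of weights that differ from the most frequent weight of $\omega$. Equivalently, $\omega$ is a multiple of the equally weighted fund plus positions in $k(\omega)$ stocks, and no fewer suffice. Define

$$\ell(\omega)=k(\omega)\log\{ed/k(\omega)\},$$

with $\ell(\omega)=0$ if $k(\omega)=0$. Appendix D proves the following result.

**Theorem 4.** *(i) If a nonempty set $\mathcal W$ is invariant under relabeling, then*

$$c\max_{\omega\in\mathcal W}\ell(\omega)\le\tau(\mathcal W)\le C\max_{\omega\in\mathcal W}\ell(\omega).$$

*(ii) Every symmetric rule has $\pi(\omega)\ge c\,\ell(\omega)$ for every portfolio $\omega$ and every $n$.*

*(iii) One symmetric rule satisfies, under (C1) and (C2),*

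$$ER(\hat\omega)\le\Big\{1+C_K\frac{1+\ell(\omega)}n\Big\}R(\omega)\qquad\text{for all }\omega\text{ with }1+\ell(\omega)\le n/C_K.$$

Part (ii) holds at each individual portfolio, and not merely at the worst member of a class. Hence one rule has the smallest possible price among symmetric rules, up to a constant, simultaneously at all portfolios with $1\le\ell(\omega)\le n/C_K$. The signs of the weights, their magnitudes and the gross exposure play no role. By part (i), a symmetric restriction has small tracking dimension only if all its members consist of the equally weighted fund and a few stocks. In this sense the premise of Lan et al. (2012) is forced.

A portfolio of $k\le d/2$ stocks has $k(\omega)=k$. Its price has the order of the penalty in the extended BIC of Chen and Chen (2008). It has the order of the BIC penalty $k\log n$ when $d/k$ is a fixed positive power of $n$. Moreover, for $k\le d/2$, choosing $k$ stocks and weighting them equally has the same order of estimation error as choosing them and optimizing their weights.

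**Remark 3.** These conclusions concern guarantees that hold for every covariance matrix. The markets in the lower bound can be ill conditioned, with stocks far more volatile than the optimal portfolio. When such markets are excluded, norm constraints do help; see Fan et al. (2012).

## 3. EXAMPLES

### 3.1. Convex and Polynomial Restrictions

If $\mathcal W$ contains a $p$-dimensional $C^1$ submanifold, then $\tau(\mathcal W)\ge p$. Indeed, by the inverse function theorem, the projection of the manifold onto one of its tangent spaces contains a ball, which can be rescaled to the unit ball. Consequently, the tracking dimension of a convex set equals its affine dimension. The short sale constraint, a gross exposure bound of at least one, and a Euclidean norm bound exceeding $d^{-1/2}$ all have $\tau=d-1$. None of them lowers the order of the worst-case estimation error.

For an upper bound, suppose that $\mathcal W$ tracks $m$ factors through $A$. For each $\theta\in\{\pm m^{-1/2}\}^m$, some $A\omega$ is within $1/2$ of $\theta$. The positivity patterns of $A\omega$ and $\theta$ then differ in at most $m/4$ coordinates. By Hoeffding's inequality, one pattern serves at most $2^me^{-m/8}$ vectors $\theta$. Therefore

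$$\text{the vectors }A\omega,\ \omega\in\mathcal W,\text{ have at least }e^{m/8}\text{ positivity patterns.}\tag{3.1}$$

Now let $\mathcal W$ lie in the image of a polynomial map of degree $q\ge1$ in $p$ parameters. For $m\ge p$, any $m$ such polynomials have at most $(8eqm/p)^p$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). With (3.1), this gives

$$\tau(\mathcal W)\le Cp\log(2q),$$

whatever the number of stocks.

For instance, let the assets form a $d_1\times d_2$ table with $d_1,d_2\ge2$, such as a sort by size and book-to-market ratio. Require the table of weights to have rank at most $r\le\min(d_1,d_2)$. This set lies in the image of a quadratic map in $r(d_1+d_2)$ parameters, and it contains a manifold of dimension $r(d_1+d_2-r)-1$. Hence $\tau$ is of order $r(d_1+d_2)$. Theorem 2 gives the out-of-sample rate $r(d_1+d_2)/n$ with no logarithmic factor and no condition on $\Sigma$. Law et al. (2021) obtained a nearly optimal in-sample bound for rank-constrained regression without design conditions.

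### 3.2. Comparison with the VC Dimension

Let $v$ be the VC dimension of the half-spaces $\{x:\omega^\top x>0\}$, $\omega\in\mathcal W$. Sauer's lemma and (3.1) give $\tau(\mathcal W)\le Cv$. The reverse inequality can fail by an exponential margin.

Take $d=p+1$. Choose one unit vector $u_i$ in each of the $2^p$ open orthants of $\mathbb R^p$, so that any $p$ of them are linearly independent. There is then a $\kappa>0$ such that, for every matrix $B$, all but at most $p-1$ indices satisfy $|Bu_i|\ge\kappa\|B\|_{\rm op}$. Let $\mathcal W$ consist of the portfolios whose first $p$ weights are $(100/\kappa)^iu_i$, for $i=1,\ldots,2^p$. Every sign pattern of these weights occurs, so $v\ge p$.

Any linear image of $\mathcal W$ is a translate of $\{(100/\kappa)^iBu_i\}$ for some $B$. Apart from the exceptional indices, the norms of these vectors increase by factors of at least 100. Any three non-exceptional points therefore have two pairwise distances whose ratio exceeds 12. The points in Theorem 1(iii) have all distance ratios below 12, so there are at most $p+1$ of them. Thus $\tau(\mathcal W)\le C\log(p+1)$.

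## 4. CONCLUSIONS

Under (C1) and (C2), the tracking dimension gives the order of the worst-case estimation error of every portfolio restriction, provided the sample size exceeds a constant multiple of that dimension. It also identifies the attainable information criteria, and it singles out portfolio size among symmetric measures of complexity.

Three questions remain. First, our results hold up to constant factors, which are large, and minimizing (2.3) may be computationally hard. Second, the rule averages $O(\log n)$ members of $\mathcal W$. We have not characterized the risk when a nonconvex restriction must be obeyed exactly. Third, the symmetrization arguments use independence over time. It would be valuable to know whether the same dimension governs serially dependent returns.

## APPENDIX: TECHNICAL DETAILS

We use two standard facts about a standard normal vector $\xi$; see Vershynin (2018). If $F$ is $r$-Lipschitz, each one-sided deviation of $F(\xi)$ from its mean by more than $x$ has probability at most $\exp(-x^2/2r^2)$. If $N$ points have pairwise distances at least $\epsilon$, Sudakov's inequality gives $E\max_v\xi^\top v\ge c\epsilon\sqrt{\log N}$ over those points.

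### Appendix A. The Proof of Theorem 1

PART (i). The argument follows Milman's (1971) proof of Dvoretzky's theorem. If $\tau=0$, then $T$ is a single point and there is nothing to prove. Let $\tau\ge1$, and translate $T$ so that its ball is centered at the origin. Put $h=E\sup_{v\in T}\xi^\top v$ and $m=\tau+2$.

Let $G$ be a matrix with $m$ rows and independent standard normal entries. Let $\mathcal N$ be a $0.01$-net of the unit sphere of $\mathbb R^m$ with at most $201^m$ points. For each $\theta\in\mathcal N$, the variable $\sup_{v\in T}\theta^\top Gv$ has mean $h$ and is an $r$-Lipschitz function of the standard normal vector $G^\top\theta$. Suppose that $h^2>Cr^2m$ with $C$ large. By a union bound, some realization of $G$ satisfies

$$0.99h\le\sup_{v\in T}\theta^\top Gv\le1.01h\qquad\text{for all }\theta\in\mathcal N .$$

Using the net point nearest to the direction of $Gv$, we obtain $|Gv|\le1.02h$ for all $v\in T$. For each $\theta\in\mathcal N$, some $v\in T$ has $\theta^\top Gv\ge0.98h$, and then

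$$|Gv/h-\theta|^2\le1.02^2-1.96+1<0.09 .$$

Hence every unit vector of $\mathbb R^m$ is within $1/2$ of $GT/h$. Deleting the last coordinate maps the unit sphere onto the unit ball of $\mathbb R^{m-1}$ and does not increase distances. So $\mathcal W$ tracks $\tau+1$ factors, a contradiction. Thus $h^2\le Cr^2(\tau+2)\le3Cr^2\tau$.

PART (ii). By part (i) and Sudakov's inequality, a subset of $T$ with pairwise distances exceeding $r/2$ has at most $e^{C\tau}$ points. A maximal such subset gives a cover of $T$ by $e^{C\tau}$ balls of radius $r/2$. Repeat this within each ball, $\lceil\log_2(2/\epsilon)\rceil$ times in all. This covers $T$ by at most $(4/\epsilon)^{C\tau}$ balls of radius at most $\epsilon r/2$. Each contains at most one point of the given subset.

PART (iii). The claim is trivial if $\tau=0$. Otherwise, let $\mathcal W$ track $\tau$ factors through $A$. Among the points of $A\mathcal W$ with norm at most $3/2$, take a maximal subset with pairwise distances exceeding $1/4$. The balls of radius $3/4$ around its points cover the unit ball of $\mathbb R^\tau$. Comparing volumes shows that it has at least $(4/3)^\tau$ points. $\square$

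### Appendix B. The Proof of Theorem 2

Part (ii) follows from Theorem 3(ii), with $\mathrm{df}=\tau$ on $\mathcal W$ and $\mathrm{df}=\infty$ elsewhere. We prove part (i).

By Theorem 1(iii), there are a matrix $A$ and portfolios $\omega_1,\ldots,\omega_N\in\mathcal W$, with $N\ge(4/3)^\tau>1$, such that $1/4<|A(\omega_i-\omega_j)|\le3$ for $i\neq j$. Put $\kappa=\log N/(10n)$ and $\Gamma=\kappa(A^\top A+\epsilon I)$, and write $|u|_\Gamma^2=u^\top\Gamma u$. For small $\epsilon>0$,

$$\kappa/16<|\omega_i-\omega_j|_\Gamma^2\le10\kappa\qquad(i\ne j).$$

Let $Z_t\sim N(0,\Gamma)$ and $\zeta_t\sim N(0,1)$ be independent. In the $i$th market, define

$$y_t=\omega_i^\top Z_t+\zeta_t,\qquad X_t=Z_t-y_t\mathbf 1 .$$

For any $u$, we have $u^\top X_t=\{u-(u^\top\mathbf 1)\omega_i\}^\top Z_t-(u^\top\mathbf 1)\zeta_t$. Hence $X_t$ is normal with a positive definite covariance matrix, and every portfolio has risk

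$$R(\omega)=1+|\omega-\omega_i|_\Gamma^2 .\tag{A.1}$$

In particular, $\omega_0=\omega_i$.

Any rule is a function of $\{(Z_t,y_t)\}_{t\le n}$ and of its independent randomization. Let $P_i$ be their joint law in the $i$th market. The Kullback–Leibler divergences satisfy

$$\mathrm{KL}(P_i,P_1)=\frac n2|\omega_i-\omega_1|_\Gamma^2\le\frac12\log N .$$

Birgé's inequality (Massart, 2007, Corollary 2.18) states that, for $N\ge2$ disjoint events $E_i$,

$$\min_iP_i(E_i)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\sum_{i\ge2}\mathrm{KL}(P_i,P_1)}{(N-1)\log N}\Big\}.$$

Apply it to the disjoint events $E_i=\{|\hat\omega-\omega_i|_\Gamma^2\le\kappa/64\}$. For some $i$ we get $P_i(E_i)<0.85$. By (A.1), in that market $ER(\hat\omega)-1\ge0.15\kappa/64\ge c\tau/n$. $\square$

### Appendix C. The Proof of Theorem 3

NECESSITY. Let $\mathcal W=\{\omega:\pi(\omega)\le z\}$. If $\mathcal W$ has fewer than two members, then $\tau(\mathcal W)=0$. Otherwise Theorem 2(i) gives $c\,\tau(\mathcal W)\le z$. This proves part (i) with $C=1/c$.

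SUFFICIENCY. For each $i\ge0$, choose a countable dense subset of $\{\mathrm{df}\le2^i\}$. Replace $\mathrm{df}(\omega)$ by the smallest $2^i$ for which $\omega$ lies in the $i$th subset, or by $\infty$ if there is none. The new function is at least the old one, so it is valid. A portfolio with old value $z$ is a limit of portfolios with new values at most $2z$. Since $R$ is continuous, it suffices to prove (2.4) for the new function. We may thus assume that $\mathrm{df}$ is finite on a countable set and takes values $2^i$ there. All choices below are made by taking the first eligible candidate in a fixed enumeration.

For a sample of size $m$, let $P_m$ denote the sample average, $P$ the expectation, and $\|u\|_m^2=P_m(u^\top X)^2$.

The first lemma shows that a portfolio far from $g$ cannot look close to $g$ in the sample. Its proof uses the double sample method of Vapnik and Chervonenkis (1971), with a long second sample as in Devroye (1982).

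**Lemma 1.** *There are an absolute constant $a>0$ and a constant $x_0\ge1$, depending only on $K$, with the following property. Let $m\ge4$, $g\in\mathbb R^d$ and $\rho>0$. Define*

$$M(\rho)=\sup\big\{\|\omega-g\|:\ \omega\in\mathcal W_m,\ \|\omega-g\|_m\le\rho\big\},$$

*with $\sup\emptyset=0$. Then $P\{M(\rho)>x\rho\}\le2x^{-m/4}$ for all $x\ge x_0$.*

*Proof.* By (2.2), $\tau(\mathcal W_m)\le am$. Fix $r>0$ and a small $\delta>0$. Let $B$ be the event that some $u\in\mathcal W_m-g$ has $r\le\|u\|\le2r$ and $\|u\|_m\le\delta r$. We first show that $P(B)\le\delta^{m/4}$.

Extend the sample to size $N=Lm$, where $L=\lceil1/\delta\rceil$. Let $T\subset\mathbb R^N$ be the set of vectors $U=(u^\top X_t)_{t\le N}$, with $u\in\mathcal W_m-g$, that satisfy

$$|U|^2\le17r^2N,\qquad\#\{t:|U_t|\le4\delta r\}\le17K\delta N .$$

On $B$, choose a witness $u$ from the first $m$ observations. By Markov's inequality and (C2), the added observations satisfy both

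$$\sum_{t>m}U_t^2\le16r^2N\qquad\text{and}\qquad\#\{t>m:|U_t|\le4\delta r\}\le16K\delta N$$

with conditional probability at least $1/2$. In that case $U\in T$, because $m\le\delta N$. By exchangeability,

$$P(B)\le2P\big\{|U_I|\le\delta r\sqrt m\text{ for some }U\in T\big\},\tag{A.2}$$

where $I$ is a uniformly random $m$-subset of $\{1,\ldots,N\}$, independent of the data.

Condition on the data, and take a maximal subset $T'\subset T$ with pairwise distances exceeding $\delta r\sqrt m$. The set $T$ lies in an affine image of $\mathcal W_m$. Theorem 1(ii), with $\epsilon=\delta/\sqrt{17L}\ge\delta^{3/2}/6$, gives

$$|T'|\le(24\delta^{-3/2})^{Cam}\le2^m\delta^{-m/8},$$

once we set $a=1/(12C)$.

On the event in (A.2), some $U'\in T'$ has $|U'_I|\le2\delta r\sqrt m$. Then at least half of the indices in $I$ satisfy $|U'_t|\le4\delta r$. For fixed $U'\in T'$, such indices form a fraction at most $17K\delta$ of all indices. So this has probability at most $2^m(17K\delta)^{m/2}$. Consequently,

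$$P(B)\le2\cdot4^m(17K)^{m/2}\delta^{3m/8}\le\delta^{m/4}$$

for all $\delta\le1/x_0$, with $x_0$ depending only on $K$.

Finally, if $M(\rho)>x\rho$, then $B$ occurs with $r=2^jx\rho$ and $\delta=2^{-j}/x$ for some $j\ge0$. Summing over $j$ proves the lemma. $\square$

For $m\ge16$, integrating the tail bound gives

$$E\{M(\rho)^2-x_0^2\rho^2\}_+\le4\rho^2\int_1^\infty x^{1-m/4}\,dx\le32\rho^2/m.\tag{A.3}$$

Fix $\rho_0>0$, put $\rho_j=2^{-j}\rho_0$, and let $\Xi_1=\sum_{j\ge0}\{M(\rho_j)^2-x_0^2\rho_j^2\}_+$. Then $E\Xi_1\le64\rho_0^2/m$. Moreover,

$$\|u\|^2\le4x_0^2\|u\|_m^2+\Xi_1\qquad\text{for all }u\in\mathcal W_m-g\text{ with }\|u\|_m\le\rho_0 .\tag{A.4}$$

To see this, use the index $j$ with $\rho_j/2<\|u\|_m\le\rho_j$, or let $j\to\infty$ if $\|u\|_m=0$.

The second lemma uses the offset symmetrization of Liang et al. (2015).

**Lemma 2.** *Fix $g\in\mathbb R^d$ and $\eta>0$, and let $f_\omega(x)=(g^\top x)\{(\omega-g)^\top x\}$. There is an absolute constant $C_1$ such that*

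$$\Xi_2=\sup_\omega\Big\{2(P-P_m)f_\omega-\eta(P+P_m)f_\omega^2-\frac{C_1\mathrm{df}(\omega)}{\eta m}\Big\}_+$$

*satisfies $E\Xi_2\le C_1/(\eta m)$.*

*Proof.* We first show that, for every affine map $\omega\mapsto v_\omega$,

$$E\sup_\omega\big\{2\xi^\top v_\omega-|v_\omega|^2-C_0\,\mathrm{df}(\omega)\big\}_+\le C_0\tag{A.5}$$

with an absolute constant $C_0$. For $i,j\ge0$, let $r_{ij}=b\,2^{j+i/2}$ and

$$G_{ij}=\sup\{\xi^\top v_\omega:\ \mathrm{df}(\omega)\le2^i,\ |v_\omega|\le r_{ij}\},$$

omitting pairs for which this set is empty. By (2.2) and Theorem 1(i), $EG_{ij}\le Cr_{ij}2^{i/2}\le r_{ij}^2/16$ if $b$ is a large absolute constant.

If $\mathrm{df}(\omega)=2^i$ and $j$ is the smallest index with $|v_\omega|\le r_{ij}$, then $|v_\omega|^2+b^2\mathrm{df}(\omega)\ge r_{ij}^2/4$. So for $C_0\ge b^2$, the supremum in (A.5) is at most $2\sum_{i,j}(G_{ij}-r_{ij}^2/8)_+$. By Gaussian concentration,

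$$E(G_{ij}-r_{ij}^2/8)_+\le\int_{r_{ij}^2/16}^\infty e^{-x^2/2r_{ij}^2}\,dx\le16e^{-r_{ij}^2/512}.$$

These terms are summable, which proves (A.5).

Let $\varepsilon$ be the vector of signs of $\xi$, so that $E(\xi\mid\varepsilon)=\sqrt{2/\pi}\,\varepsilon$. Apply (A.5) to $\sqrt{2/\pi}\,(\eta/2)v_\omega$ and use Jensen's inequality. With $C_1=4C_0$, this gives

$$E\sup_\omega\big\{2\varepsilon^\top v_\omega-(\eta/2)|v_\omega|^2-C_1\mathrm{df}(\omega)/\eta\big\}_+\le C_1/\eta .\tag{A.6}$$

Now let $X_1',\ldots,X_m'$ be an independent second sample. By Jensen's inequality, replacing $P$ in $\Xi_2$ by the average over this sample can only increase the expectation. Interchange $X_t$ and $X_t'$ according to the independent signs $\varepsilon_t$, and put $v_\omega=\{f_\omega(X_t')-f_\omega(X_t)\}_{t\le m}$. Given both samples, $v_\omega$ is affine in $\omega$, and

$$|v_\omega|^2/2\le\sum_t\{f_\omega(X_t')^2+f_\omega(X_t)^2\}.$$

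Hence $mE\Xi_2$ is at most the expectation of the left-hand side of (A.6). $\square$

We can now fix the remaining constants of the procedure:

$$\gamma=\frac1{1+2K},\qquad\lambda=\frac{\gamma}{8x_0^2},\qquad\Lambda=\frac{2KC_1}\lambda .$$

**Lemma 3.** *Let $g'$ result from one update of a fixed portfolio $g$ with batch size $m\ge16$. Then*

$$ER(g')\le(1+C_K/m)R(g),\tag{A.7}$$

*and, for every $\omega\in\mathcal W_m$,*

$$ER(g')\le(1-\lambda)R(g)+\lambda R(\omega)+C_KR(g)\,\mathrm{df}(\omega)/m.\tag{A.8}$$

*Proof.* Put $\sigma^2=R(g)$. We have $Es^2=\sigma^2$, and $s>0$ almost surely by (C2). By (C1) and Chebyshev's inequality, $P(s^2<\sigma^2/2)\le4K/m$. We condition on $s$, which is independent of the observations in (2.3).

Write $u=\omega-g$, and let $Q(u)$ be the first term on the right of (2.3). With $h_t=1+Y_t^2/s^2$, we have $Y_t^2/h_t\le s^2$, and so $2Y_tU_t\ge-\gamma h_tU_t^2/2-2s^2/\gamma$. Therefore

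$$Q(u)\ge\gamma\|u\|_m^2/2-2s^2/\gamma .$$

Thus the criterion is bounded below. Furthermore, whenever the update moves, $\|\tilde\omega-g\|_m\le\rho_0:=2s/\gamma$.

CASE 1: $s^2<\sigma^2/2$. We have $R(g')\le2\sigma^2+2M(\rho_0)^2$, so (A.3) gives $E\{R(g')\mid s\}\le C_K\sigma^2$. This case contributes at most $C_K\sigma^2/m$ to $ER(g')$.

CASE 2: $s^2\ge\sigma^2/2$. By (C1) and the Cauchy–Schwarz inequality,

$$Pf_\omega^2=E(Y_t^2U_t^2)\le K\sigma^2\|u\|^2\le2Ks^2\|u\|^2 .\tag{A.9}$$

The choice of $\gamma$ then gives, for each fixed $\omega$,

$$E\{Q(u)\mid s\}\le2g^\top\Sigma u+\|u\|^2=R(\omega)-R(g).\tag{A.10}$$

Apply Lemma 2 with $\eta=\lambda/(2Ks^2)$. Note that $\eta\le\gamma/s^2$ and $C_1/\eta=\Lambda s^2$, and that $\eta Pf_\omega^2\le\lambda\|u\|^2$ by (A.9). It follows that

$$\mathrm{IC}(\omega)\ge2g^\top\Sigma u-\lambda\|u\|^2+\gamma\|u\|_m^2-\Xi_2\qquad\text{for all }\omega\in\mathcal W_m .$$

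If $\|u\|_m\le\rho_0$, then (A.4) gives $\gamma\|u\|_m^2\ge2\lambda(\|u\|^2-\Xi_1)$. With $\Xi=2\lambda\Xi_1+\Xi_2\ge0$, we obtain

$$\mathrm{IC}(\omega)+\Xi\ge2g^\top\Sigma u+\lambda\|u\|^2=\{R(g+\lambda u)-R(g)\}/\lambda .$$

This applies to $\tilde\omega$ whenever the update moves. Hence, whether or not it moves,

$$R(g')\le R(g)+\lambda\big[\min\{0,\mathrm{IC}(\tilde\omega)\}+\Xi\big],\qquad E(\Xi\mid s)\le C_Ks^2/m .$$

Bounding the minimum by zero gives $E\{R(g')\mid s\}\le\sigma^2+C_Ks^2/m$. Bounding it by $\mathrm{IC}(\omega)+s^2/m$ and using (A.10) gives

$$E\{R(g')\mid s\}\le(1-\lambda)\sigma^2+\lambda R(\omega)+C_Ks^2\,\mathrm{df}(\omega)/m .$$

Averaging over $s$ and adding the contribution of Case 1 proves (A.7) and (A.8). $\square$

*Completion of the proof.* Fix $\omega$ with $z=\mathrm{df}(\omega)\le n/C_K$. Since $z\ge1$, taking $C_K$ large ensures that $n\ge128/\lambda$, and that $m=\lfloor n/2\rfloor$ satisfies $m\ge40$ and $\omega\in\mathcal W_m$.

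Consider the initial portfolio, and apply Lemma 1 with the origin as center. All portfolios have risk at least $R(\omega_0)>0$. Letting $\rho\to0$ in the lemma shows that the infimum of $\|\cdot\|_m$ over $\mathcal W_m$ is almost surely positive. So the initial $g$ exists, and $\|g\|_m\le\sqrt2\|\omega\|_m$.

Let $F_0$ be the sure event, and let $F_j=\{\sqrt2\|\omega\|_m>2^{j-1}\|\omega\|\}$ for $j\ge1$. By (C1), $P(F_j)\le64K\,16^{-j}$. Considering the smallest $j\ge0$ with $\|g\|_m\le2^j\|\omega\|$ shows that

$$R(g)\le\sum_{j\ge0}M(2^j\|\omega\|)^2\,1_{F_j}.$$

Since $m\ge40$, Lemma 1 gives $EM(\rho)^8\le C_K\rho^8$. By Hölder's inequality,

$$ER(g)\le C_KR(\omega)\sum_{j\ge0}4^j\,8^{-j}\le C_KR(\omega).$$

Let $r_{J+1}$ be the ratio $ER(g)/R(\omega)$ for the initial portfolio, and let $r_j$ be this ratio after the update with batch size $m_j$. Each update uses new observations, so Lemma 3 applies conditionally on the past. Put $\vartheta=1-\lambda/2$. The schedule gives

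$$m_j\ge\lambda n\vartheta^j/16,\qquad\lambda n\vartheta^{J+1}<128\le\lambda n\vartheta^J,$$

and so $\sum_j1/m_j\le1/\lambda$. Thus (A.7) implies that $r_j\le C_K$ for all $j$.

We claim that, for $0\le j\le J$,

$$r_j-1\le(1-\lambda)(r_{j+1}-1)+C_Kz/m_j .$$

If $z\le am_j$, this follows from (A.8) and the bound on $r_{j+1}$. If $z>am_j$, it follows by enlarging $C_K$, because $r_j$ is bounded and $r_{j+1}\ge0$. Iterating the claim yields

$$r_0-1\le C_K\vartheta^{J+1}+\frac{C_Kz}{n}\sum_{j\ge0}\Big(\frac{1-\lambda}{\vartheta}\Big)^j\le\frac{C_Kz}n .$$

This is (2.4). $\square$

### Appendix D. The Proof of Theorem 4

The portfolios with $k(\omega)\le k$ form a union of $\binom dk$ affine spaces of dimension at most $k$. By (2.1),

$$\tau\big(\{\omega:k(\omega)\le k\}\big)\le Ck\log(ed/k).\tag{A.11}$$

Since $k\log(ed/k)$ is increasing on $[0,d]$, this gives the upper bound in part (i).

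Next let $k=k(\omega)\ge1$, and let $\mathcal O$ be the set of all relabelings of $\omega$. We show that

$$\tau(\mathcal O)\ge c\,\ell(\omega).\tag{A.12}$$

We first find $h$ disjoint blocks of $b\ge2$ stocks each, with $h\log b\ge c\,\ell(\omega)$. Block $i$ is to contain one weight $\alpha_i$ and $b-1$ copies of a different weight $\beta_i$.

CASE 1: $k\le d/2$. Take $h=k$ and $b=\lfloor d/k\rfloor$. Give each block one of the $k$ exceptional weights and $b-1$ copies of the most frequent weight. There are enough copies, because $k(b-1)\le d-k$.

CASE 2: $k>d/2$. Every value occurs fewer than $d/2$ times. Sort the weights, and pair the $i$th with the $(i+\lceil d/2\rceil)$th for $i\le h=\lfloor d/2\rfloor$. Paired weights differ. Here $b=2$ and $\ell(\omega)\le d$.

In either case, permute the weights within the blocks. Apply the affine map that sends each coordinate $x$ in block $i$ to $(x-\beta_i)/\{(\alpha_i-\beta_i)\sqrt h\}$ and discards all other coordinates. The image of $\mathcal O$ contains every unit vector that has exactly one nonzero entry, equal to $h^{-1/2}$, in each block. Over these vectors,

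$$E\sup_v\xi^\top v=\sqrt h\,E\max_{j\le b}\xi_j\ge c\sqrt{h\log b}.$$

Theorem 1(i) now gives (A.12), and with it the lower bound in part (i).

For a symmetric rule, the price is constant on $\mathcal O$. Theorem 2(i) applied to $\mathcal O$ gives $\pi(\omega)\ge c\,\tau(\mathcal O)$, and part (ii) follows from (A.12). The case $k(\omega)=0$ is trivial, since prices are nonnegative.

Finally, (A.11) shows that $\mathrm{df}(\omega)=C\{1+\ell(\omega)\}$ is valid for a large $C$. Relabel the stocks uniformly at random, apply the procedure of Theorem 3(ii), and undo the relabeling. The resulting rule is symmetric. It retains the bound (2.4), because $\ell$, (C1) and (C2) are invariant under relabeling. This proves part (iii). $\square$
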